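# Faster minimax rates for robust estimation in sparse additive models with an unknown irregular error density

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies how accurately a component of a sparse additive model can be estimated when the error distribution is unknown. A bounded number of components are nonzero and lie in a Besov ball $\mathcal B^t_{\kappa,\omega}$ with $t>1/\kappa$. The low-dimensional design densities are bounded above and below, the number $p$ of covariates satisfies $\log p\le n^{1/(2t+1)}$, and the errors are independent of the covariates. For robust wavelet estimators, Amato, Antoniadis, De Feis and Gijbels obtained the squared error rate $(\log n/n)^{2t/(2t+1)}$. We improve this rate by a power of $n$ whenever the error density is bounded and its squared $L^2$ modulus of continuity has exact order $|u|^\beta$ with $0<\beta<2$. No moments or symmetry are required, and the singularities of the density may be unknown in number, position and shape. We determine the minimax rate over this class, up to logarithmic factors, in every $L^q$ norm. Given the Besov ball and the constants in the assumptions, a single estimator attains the faster rate without knowing $\beta$, and keeps the earlier rate for every error law obeying a given bound on its dispersion. The estimator applies Welsch's loss to differences of residuals and requires an exhaustive search.

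**Keywords** Additive regression · Besov spaces · Irregular errors · M-estimation · Minimax rates

**Mathematics Subject Classification** Primary 62G08; Secondary 62G35 · 62C20

## 1 Introduction

Additive models are a standard way of avoiding the curse of dimensionality in regression. A component of smoothness $t$ can be estimated at the univariate rate $n^{-t/(2t+1)}$ (Stone 1985), and robust procedures aim to retain this rate under outliers and heavy tails. The rate is optimal for Gaussian errors. It need not be optimal for the other distributions that a robust procedure is meant to handle. For example, contaminating a Gaussian law with uniformly distributed outliers creates jumps in the density, and jumps are very informative about location. The difficulty is to use such information without knowing the error law.

To be specific, we observe $n$ independent copies of $(\mathbf X,Y)$, where

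$$
Y=\mu+\sum_{j=1}^p f_j(X^j)+\varepsilon ,\qquad \mathbf X=(X^1,\dots,X^p)\in[0,1]^p. \tag{1}
$$

The error $\varepsilon$ is independent of $\mathbf X$, and at most a fixed number of components are nonzero. Amato et al. (2022) fit this model with wavelets, a redescending loss and a concave group penalty. Their Theorem 4 concerns components in $\mathcal B^t_{\kappa,\omega}$. Under restricted strong convexity and minimal signal conditions, it bounds the mean squared error of each nonzero component by $\mathcal O\{(\log n/n)^{2t/(2t+1)}\}$.

We say that a bounded error density $h$ has *index* $\beta\in(0,2]$ if

$$
\int\{h(y+u)-h(y)\}^2\,dy\asymp |u|^\beta,\qquad |u|\le 1. \tag{2}
$$

Gaussian and Cauchy densities have index 2, and piecewise smooth densities with jumps have index 1. Condition (2) also allows densities that are nowhere smooth. Define

$$
\gamma_\beta(t)=
\begin{cases}
\dfrac{t}{\beta t+1}, & t\le 1,\\[2mm]
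\dfrac{3t}{(\beta+1)(2t+1)}, & t>1,\ \beta\ge 1/2,\\[2mm]
\dfrac{2t}{(2\beta+1)t+1}, & t>1,\ \beta<1/2.
\end{cases} \tag{3}
$$

Suppose that $s=t-1/\kappa>0$, that the low-dimensional design densities are bounded above and below, and that $\log p\le n^{1/(2t+1)}$. We prove that the minimax $L^q$ error for a component, over densities of index $\beta$ with sufficiently large fixed constants, is $n^{-\Gamma_\beta}$ up to logarithmic factors, where

$$
\Gamma_\beta=\min\Big\{\gamma_\beta(t),\ \Big(1+\frac1{qs}\Big)\gamma_\beta(s)\Big\},\qquad 1\le q\le\infty. \tag{4}
$$

For $q=2$ we have $\Gamma_2=t/(2t+1)$, and $\Gamma_\beta>t/(2t+1)$ for every $\beta<2$. When $t\le1$, knowledge of the error density would not improve the exponent.

The literature on component estimation includes sharp oracle results by Horowitz et al. (2006) and, for sparse models, Gregory et al. (2021). Ferrere et al. (2026) treat unknown dependent designs. Robust sparse additive estimators are studied by Lv et al. (2018) and Chatla and Mandal (2025), and general robust regression by Li and Neykov (2026). Some of these results avoid logarithmic factors, but they do not exploit irregularity of the errors to go beyond the classical exponent.

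That singularities lead to faster rates is classical in parametric models (Ibragimov and Has'minskii 1981). The closest nonparametric results are of two kinds. Hall and Van Keilegom (2009) and Jirak et al. (2014) consider errors whose singularity is at an endpoint of the support. A jump there gives the exponent $t/(t+1)$. The $\rho$-estimators of Baraud et al. (2017) give fast rates in Hellinger-type loss when the error density is known, or is well approximated by a given model of small complexity. Compton and Valiant (2025) study the limits of adaptation to an unknown law in the location problem. Condition (2) gives neither the position of a singularity nor a small model for $h$. To our knowledge, the last two exponents in (3) are new even for univariate regression.

Our criterion is a two-sample form of the minimum error entropy criterion of Erdogmus and Principe (2002), whose consistency was studied with Fourier methods by Fan et al. (2016). We let its scale decrease polynomially with $n$, and exclude fits whose residuals are too concentrated.

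The paper is organized as follows. Section 2 defines the estimator. Section 3 proves the upper and lower bounds. Section 4 selects $\beta$ from the data, Sect. 5 gives examples, and Sect. 6 concludes.

## 2 Robust M-type estimation from residual differences in additive models

Fix an integer $r\ge1$ and an orthonormal basis of compactly supported $C^{r+1}$ wavelets on $[0,1]$ (Cohen et al. 1993). Write $\boldsymbol\theta_l(f)$ for the coefficients of $f$ at level $l$, with the scaling coefficients included in the coarsest level.

**Assumption 1** (Components and design) Let $1\le\kappa\le\infty$, $1/\kappa<t<r+1$ and $s=t-1/\kappa$.

(i) At most $k$ components are nonzero. Each satisfies $\int_0^1f_j=0$, $\|f_j\|_\infty\le L$, and $\|\boldsymbol\theta_l(f_j)\|_{\ell^\kappa}\le L2^{-l(s+1/2)}$ for all $l$.

(ii) Every set of at most $2k$ covariates has a joint density with values in $[\Lambda^{-1},\Lambda]$.

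(iii) $\log p\le n^{1/(2t+1)}$.

Condition (i) describes a ball of $\mathcal B^t_{\kappa,\infty}$, so it covers every $\omega$.

**Assumption 2** (Errors) The error law belongs to $\mathcal P(\beta,A)$, the set of laws with a density $h\le A$ such that
$$
A^{-1}|u|^\beta\le\|h(\cdot+u)-h\|_2^2\le A|u|^\beta,\qquad |u|\le1 .
$$

We also use the class $\mathcal P_0(A)$ of all laws that give mass at least $1/A$ to some interval of length 1. Every probability law belongs to $\mathcal P_0(A)$ for some $A$. Both classes are translation invariant, so we absorb $\mu$ into $\varepsilon$.

Throughout, $n$ is large, $N=n/\log n$, and $\beta\in[\beta_0,2]$ for a fixed $\beta_0>0$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $k,L,\Lambda,r,A,\beta_0$. From Theorem 3 onwards they may also depend on $t,\kappa,q$.

**The criterion.** Let $K_w$ be the $\mathcal N(0,w^2)$ density. For two lists of residuals $(\rho_i)_{i\le n_1}$ and $(\rho_i')_{i\le n_2}$, put

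$$
\hat h(y)=\frac1{n_2}\sum_{i=1}^{n_2}K_w(y-\rho'_i),\qquad U=\frac1{n_1}\sum_{i=1}^{n_1}\hat h(\rho_i). \tag{5}
$$

Maximizing $U$ amounts to minimizing the average of Welsch's loss $1-\exp\{-u^2/(2w^2)\}$ over all differences $u=\rho_i-\rho'_{i'}$. A fit is *admissible* if
$$
\|\hat h\|_\infty\le B:=B_0\{1+(Nw)^{-1}\},
$$
where $B_0$ is a sufficiently large constant.

**The scale of the loss.** For $0<d\le1$ let

$$
M_N(d)=d^2\max_{d\le w\le1}\min\{Nw^{\beta-2},\,N^2w^{2\beta-1}\}. \tag{6}
$$

This will be the number of parameters that can be fitted with accuracy $d$. Put $w_*=N^{-1/(1+\beta)}$ and $\beta'=\min(2,2\beta+1)$. The maximum in (6) is attained at $w=d$ if $\beta<1/2$, and at $w=d\vee w_*$ otherwise. Hence

$$
M_N(d)=w_*^{-1}\min\{(d/w_*)^\beta,(d/w_*)^{\beta'}\}. \tag{7}
$$

It follows that, for $a>0$,

$$
d\,M_N(d)^a=1\quad\Longleftrightarrow\quad d=N^{-\gamma_\beta(a)}. \tag{8}
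$$

Let $m$ range over the powers of two in $[1,N/(300\Lambda)]$. Define $d_m$ by $M_N(d_m)=m$, and let $w_m$ be the maximizer just described. Since $Nd^2\le M_N(d)\le N^2d$, and by (7),

$$
n^{-2}\le d_m\le (m/N)^{1/2},\qquad 2^{1/2}\le d_{2m}/d_m\le2^{1/\beta}. \tag{9}
$$

**The estimator of $f_j$.** Let $\mathcal Q(b)$ be an $n^{-2}$-net, in the uniform norm, of the polynomials of degree at most $r$ bounded by $b$ on $[0,1]$. We take $\log|\mathcal Q(b)|\lesssim\log n$, and transport the net affinely to other intervals. Split the sample into four parts of size $\lfloor n/4\rfloor$. Steps 1 and 2 are carried out for each $m$, with $w=w_m$. A fit is set to zero if it is undefined.

*Step 1 (global fit).* The candidates are the additive functions $g=\sum_lg_l$ with at most $k$ nonzero terms. Each such term is piecewise in $\mathcal Q(L+1)$ on a partition of $[0,1]$ into at most $m$ dyadic intervals. Compute (5) from the residuals $Y-g(\mathbf X)$ in parts 1 and 2. Let $\tilde g$ maximize $U$ among the admissible candidates.

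*Step 2 (local fit).* Let $J$ be a dyadic interval of length $1/m$, and let $\pi\in\mathcal Q(3L+2)$. The first list consists of the residuals $Y-\pi(X^j)-\sum_{l\ne j}\tilde g_l(X^l)$ of those observations in part 3 with $X^j\in J$. The second consists of all residuals $Y-\tilde g(\mathbf X)$ in part 4. On $J$, let $\hat f_{j,m}$ be an admissible $\pi$ maximizing $U$.

*Step 3 (choice of resolution).* For the largest $m$ put $\bar f_m=\hat f_{j,m}$. Proceeding downwards, obtain $\bar f_m$ by adding to $\hat f_{j,m}$ a median of $\bar f_{2m}-\hat f_{j,m}$ under Lebesgue measure. Following Lepski et al. (1997), let $\hat m(x)$ be the smallest $m$ such that
$$
|\bar f_m(x)-\bar f_{m'}(x)|\le B_1d_{m'}\quad\text{for all }m'\ge m,
$$
where $B_1$ is a sufficiently large constant. The estimator $\hat f_j$ is the function $x\mapsto\bar f_{\hat m(x)}(x)$ minus its integral.

This procedure uses $\beta$, but not $t$, $\kappa$ or $q$.

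## 3 Main statistical results

We first describe the population criterion and prove an oracle inequality. We then apply it to Steps 1 and 2, deduce the rate, and show that its exponent cannot be improved.

Let $\varphi$ be the characteristic function of $\varepsilon$, and put $\nu(d\xi)=|\varphi(\xi)|^2d\xi/(2\pi)$. If $\varepsilon'$ is an independent copy of $\varepsilon$, Fourier inversion gives

$$
\psi_w(u):=\mathbb EK_w(\varepsilon-\varepsilon')-\mathbb EK_w(\varepsilon-\varepsilon'+u)=\int e^{-w^2\xi^2/2}(1-\cos\xi u)\,\nu(d\xi).
$$

Since $1-\cos x=|1-e^{ix}|^2/2$, the function $\psi_w$ is even and nonnegative, and

$$
\psi_w(u+v)\le2\psi_w(u)+2\psi_w(v). \tag{10}
$$

The constant $R=(4k+4)(2L+1)$ bounds the arguments of $\psi_w$ that will occur.

**Lemma 1** *Under Assumption 2, for $0<w\le1$ and $|u|\le R$,*

$$
\psi_w(u)\asymp\Psi_w(u):=u^2(|u|\vee w)^{\beta-2}. \tag{11}
$$

*Moreover, $\mathbb E(K_w-K_{2w})(\varepsilon-\varepsilon')\asymp w^\beta$ for small $w$.*

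*If the error law is in $\mathcal P(\beta,A)$ or in $\mathcal P_0(A)$, its convolution with $\mathcal N(0,1)$ is in $\mathcal P(2,A')$, where $A'$ depends only on $A$ and $\beta_0$.*

**Proof** By Plancherel's theorem, $\|h(\cdot+u)-h\|_2^2=2\int(1-\cos\xi u)\,d\nu$. Averaging over $u\in[0,1/T]$ gives

$$
\int\min(1,\xi^2/T^2)\,d\nu\lesssim T^{-\beta},\qquad T\ge1. \tag{12}
$$

Let $I(T)=\int_{|\xi|\le T}\xi^2d\nu$. For $T\ge T_0\ge1$, the choice $u=T_0/T$ yields
$$
A^{-1}(T_0/T)^\beta\le(T_0/T)^2I(T)+CT^{-\beta}.
$$
For a large constant $T_0$ we obtain $I(T)\gtrsim T^{2-\beta}$ for all $T\ge T_0$. In particular, $\nu[-T_0,T_0]\gtrsim1$.

The upper bound in (11) follows from $\psi_w(u)\lesssim|u|^\beta$ and from (12) with $T=1/w$. If $|u|\vee w\le1/T_0$, the lower bound follows from $\psi_w(u)\gtrsim u^2I(1/(|u|\vee w))$.

For the remaining case, note that $(1-\cos\xi u)/u^2\gtrsim\operatorname{dist}(\xi,2\pi\mathbb Z/u)^2$. The subset of $[-T_0,T_0]$ where this distance is below $\eta$ has length $\mathcal O(\eta)$, uniformly in $0<|u|\le R$. The density of $\nu$ is at most 1, so $\nu[-T_0,T_0]\gtrsim1$ implies

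$$
\psi_w(u)\gtrsim u^2,\qquad w\le2,\ |u|\le R. \tag{13}
$$

This completes the proof of (11).

The expectation in the second claim equals $\int(e^{-w^2\xi^2/2}-e^{-2w^2\xi^2})\,d\nu$. It is $\lesssim w^\beta$ by (12), and it is $\gtrsim w^2I(1/w)\gtrsim w^\beta$.

Finally, the convolved law has a density bounded by 1, with squared modulus $2\psi_{\sqrt2}(u)\lesssim u^2$. It remains to check (13) for $\mathcal P_0(A)$. In that class, $\int e^{-\xi^2}d\nu=\mathbb EK_{\sqrt2}(\varepsilon-\varepsilon')\gtrsim A^{-2}$. Hence $\nu[-T_0,T_0]\gtrsim1$ for a large $T_0$, and (13) follows as before. □

For the oracle inequality, consider two independent i.i.d. samples $(\mathbf X_i,\varepsilon_i)_{i\le n_1}$ and $(\mathbf X'_i,\varepsilon'_i)_{i\le n_2}$, with $n_1\le n_2=\lfloor n/4\rfloor$. The errors have density $h$ and are independent of the covariates. The two covariate laws may differ.

Let $\Theta$ be a finite set. Each $\theta\in\Theta$ has residuals $\varepsilon_i+\Delta_\theta(\mathbf X_i)$ and $\varepsilon_i'+\Delta'_\theta(\mathbf X_i')$, where $|\Delta_\theta|,|\Delta'_\theta|\le R/2$. Write $\hat h_\theta$ and $U_\theta$ for the quantities in (5), and set
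$$
\mathcal E_\theta=\mathbb E\,\psi_w\{\Delta_\theta(\mathbf X)-\Delta_\theta'(\mathbf X')\},\qquad
V=1+\frac1{Nw^{1+\beta}},\qquad \tau=\frac{\log|\Theta|+\log n}{n_1}.
$$

**Theorem 1** *Suppose that $0<w\le1$, $h\le A$ and (11) holds. Fix $\theta_0\in\Theta$. With probability at least $1-Cn^{-7}$, $\theta_0$ is admissible, and every maximizer $\hat\theta$ of $U_\theta$ among the admissible $\theta$ satisfies*
$$
\mathcal E_{\hat\theta}\le3\mathcal E_{\theta_0}+CV\tau .
$$

**Proof** We use Talagrand's inequality in the following form (Bousquet 2002). Consider a separable class of functions bounded by $b$, with variances at most $\sigma^2$. If $Z$ is the supremum of their centered averages over $n_2$ i.i.d. observations, then with probability at least $1-e^{-x}$,
$$
Z\le C\{\mathbb EZ+\sigma\sqrt{x/n_2}+bx/n_2\}.
$$
We apply this inequality and Bernstein's with $x=\log|\Theta|+7\log n$, so that the conclusions hold for all $\theta$ simultaneously.

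Write $\psi=\psi_w$. Let $\hat h_\circ$ and $U_\circ$ correspond to $\Delta=\Delta'=0$, and let $h_\circ=K_w*h$. Plancherel's theorem and (11) give

$$
\|h_\circ(\cdot+u)-h_\circ\|_2^2\le2\psi(u),\qquad \min(1,u^2/w^2)\lesssim w^{-\beta}\psi(u). \tag{14}
$$

Note also that $B\lesssim V$.

*(a) Admissibility.* For a fixed $\theta$ the residuals have a density bounded by $A$. Condition on each residual of the second list in turn and apply Bernstein's inequality. With probability at least $1-n^{-7}$, none of them has more than $C(nw+\log n)$ others within distance $w$. Summing the Gaussian tails over intervals of length $w$ gives $\|\hat h_\theta\|_\infty\le B$. We apply this to $\hat h_{\theta_0}$ and $\hat h_\circ$.

*(b) Centering.* Subtracting the same constant $c$ from $\Delta_\theta$ and $\Delta'_\theta$ changes neither $U_\theta$, nor $\mathcal E_\theta$, nor admissibility. Average over $c$ distributed as $\Delta'_\theta(\mathbf X')$ and use (10). This shows that we may assume
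$$
\mathbb E\psi(\Delta_\theta)+\mathbb E\psi(\Delta'_\theta)\le5\mathcal E_\theta,\qquad |\Delta_\theta|,|\Delta'_\theta|\le R .
$$

*(c) Translates of $\hat h_\circ$.* We have $\|K_w\|_2^2\asymp w^{-1}$ and $\|K_w'\|_2^2\asymp w^{-3}$. By the bounded differences inequality, with probability at least $1-2n^{-7}$,
$$
\|\hat h_\circ-h_\circ\|_2^2\lesssim(Nw)^{-1},\qquad\|\hat h_\circ'-h_\circ'\|_2^2\lesssim(Nw^3)^{-1}.
$$
Then, by (14), for all $|u|\le R$,

$$
\|\hat h_\circ(\cdot+u)-\hat h_\circ\|_2^2\lesssim\psi(u)+(Nw)^{-1}\min(1,u^2/w^2)\lesssim V\psi(u). \tag{15}
$$

*(d) The difference $D=\hat h_\theta-\hat h_\circ$.* By (14) and (b), $\|\mathbb ED\|_2^2\lesssim\mathcal E_\theta$ and
$$
\mathbb E\|D-\mathbb ED\|_2^2\lesssim(nw)^{-1}\,\mathbb E\min\{1,(\Delta_\theta'/w)^2\}\lesssim V\mathcal E_\theta .
$$
Put $z^2=V(\mathcal E_\theta+\tau)$. For a constant $C_1$, let
$$
Z=\sup\{\langle v,D-\mathbb ED\rangle:\ \|v\|_2\le C_1z,\ \|v\|_\infty\le B\}.
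$$
Here $\langle v,D\rangle$ is the average of the variables $(K_w*v)(\varepsilon_i'+\Delta'_\theta(\mathbf X_i'))-(K_w*v)(\varepsilon_i')$. They are bounded by $2B$ and have variance at most $4A\|v\|_2^2$. Talagrand's inequality gives $Z\le C(C_1+1)z^2$, with $C$ independent of $C_1$.

If $\theta$ is admissible, then $\|D\|_\infty\le B$. Suppose that also $\|D\|_2>C_1z$. Then $v=C_1zD/\|D\|_2$ belongs to the class defining $Z$, and
$$
C_1^2z^2<\langle v,D\rangle\le C_1z\|\mathbb ED\|_2+Z\le C'(C_1+1)z^2 .
$$
This is impossible for large $C_1$. Hence every admissible $\theta$ satisfies

$$
\|\hat h_\theta-\hat h_\circ\|_2^2\lesssim V(\mathcal E_\theta+\tau). \tag{16}
$$

*(e) Conclusion.* Condition on the second sample, and let $\theta$ be admissible. Then $U_\theta-U_\circ$ is an average of $n_1$ independent copies of $\hat h_\theta(\varepsilon+\Delta_\theta(\mathbf X))-\hat h_\circ(\varepsilon)$. This variable is bounded by $B$. By $h\le A$, (15) and (16), its second moment is $\lesssim V(\mathcal E_\theta+\tau)$. Bernstein's inequality shows that $U_\theta-U_\circ$ is within $\mathcal E_\theta/4+CV\tau$ of its conditional mean.

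That conditional mean is an average of $n_2$ independent copies of
$$
\mathbb E_{\mathbf X}\,h_\circ\{\varepsilon'+\Delta_\theta'(\mathbf X')-\Delta_\theta(\mathbf X)\}-h_\circ(\varepsilon').
$$
This variable is bounded by $A$ and has mean $-\mathcal E_\theta$. By (14), its second moment is at most $2A\mathcal E_\theta$. A second application of Bernstein's inequality gives
$$
|U_\theta-U_\circ+\mathcal E_\theta|\le\mathcal E_\theta/2+CV\tau
$$
for every admissible $\theta$. Since $U_{\hat\theta}\ge U_{\theta_0}$, the result follows. □

When $\beta<2$, the loss $\psi_w$ gives too little weight to large errors to yield the desired $L^2$ bound directly. Step 2 repairs this. Write $E_J(f)$ for the uniform distance on $J$ from $f$ to the polynomials of degree at most $r$. Call $m$ *feasible* if $\log p\le m\log n$ and, for each $l$, there is a partition into at most $m$ dyadic intervals $J$ with $E_J(f_l)\le d_m$.

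**Theorem 2** *Suppose that Assumptions 1 and 2 hold, and fix $j$. With probability at least $1-n^{-5}$, for each feasible $m$ there is a random number $c_{j,m}$ such that*
$$
\sup_{x\in J}|\hat f_{j,m}(x)-f_j(x)+c_{j,m}|\le Cd_m
$$
*for every dyadic interval $J$ of length $1/m$ with $E_J(f_j)\le d_m$.*

**Proof** Fix a feasible $m$, and write $d=d_m$, $w=w_m$, $\psi=\psi_w$ and $e=\Psi_w(d)$. By (6), $m=Ne\min(1,Nw^{1+\beta})$. Therefore $Vm/N\le2e$.

There are at most $4^m$ partitions into at most $m$ dyadic intervals. Thus Step 1 has $\log|\Theta|\lesssim m\log n$, and $V\tau\lesssim e$. Some candidate is within $2kd$ of $\sum_lf_l$ in the uniform norm. Put $\Delta_l=f_l-\tilde g_l$ and $\Delta=\sum_l\Delta_l$. Theorem 1 gives

$$
\mathbb E\psi\{\Delta(\mathbf X)-\Delta(\mathbf X')\}\lesssim e. \tag{17}
$$

Here and in the rest of the proof, fitted functions are held fixed inside expectations.

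The function $\Delta$ involves at most $2k$ covariates. So (17) also holds for independent uniform vectors $\mathbf U,\mathbf U'$. Replace only the $l$th coordinate of $\mathbf U$ by a new uniform variable, compare both versions of $\mathbf U$ with $\mathbf U'$, and use (10). This gives
$$
\iint\psi\{\Delta_l(x)-\Delta_l(x')\}\,dx\,dx'\lesssim e.
$$
Hence each $\Delta_l$ takes a value $c_l$, with $|c_l|\le2L+1$, such that

$$
\int_0^1\psi\{\Delta_l(x)-c_l\}\,dx\lesssim e. \tag{18}
$$

Now fix $J$ as in the statement. By Chernoff's inequality, with probability at least $1-n^{-7}$, part 3 has $n_1\gtrsim n/m$ observations with $X^j\in J$. Condition on their indices and on $\tilde g$. Theorem 1 applies to Step 2, again with $V\tau\lesssim e$. For a candidate $\pi$, the argument of $\psi$ in $\mathcal E_\pi$ is
$$
(f_j-c_j-\pi)(X^j)+W,\qquad W=\sum_{l\ne j}\{\Delta_l(X^l)-c_l\}-\sum_l\{\Delta_l(X'^{\,l})-c_l\}.
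$$
Given $X^j\in J$, each other covariate has a density bounded by $\Lambda^2$. By (10) and (18), $\mathbb E\psi(W)\lesssim e$. Using (10) once more,
$$
\mathcal E_\pi+e\asymp m\int_J\psi(f_j-c_j-\pi)+e .
$$

Some candidate $\pi_0$ is within $2d$ of $f_j-c_j$ on $J$, so $\mathcal E_{\pi_0}\lesssim e$. Theorem 1, (10) and (11) then give
$$
m\int_J\Psi_w(\hat f_{j,m}-\pi_0)\lesssim\Psi_w(d).
$$
Let $S=\sup_J|\hat f_{j,m}-\pi_0|$. By Markov's inequality for derivatives of polynomials, $|\hat f_{j,m}-\pi_0|\ge S/2$ on a fraction at least $1/(4r^2)$ of $J$. Hence $\Psi_w(S/2)\lesssim\Psi_w(d)$. Since $\Psi_w(ad)\ge a^\beta\Psi_w(d)$ for $a\ge1$, we obtain $S\lesssim d$.

Take $c_{j,m}=c_j$. A union bound over the at most $n$ pairs $(m,J)$ completes the proof. □

We can now state the rate. Let $\lambda_\beta=1$ if $q<\kappa(1+\beta t)$, and $\lambda_\beta=(\log n)^{1/q}$ otherwise. Put
$$
\|g\|_n^2=\min_c\frac1n\sum_{i=1}^n\{g(X_i^j)-c\}^2 .
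$$
This is the loss between empirically centered components used by Amato et al. (2022).

**Theorem 3** *Under Assumptions 1 and 2, for every $j$ and $1\le q\le\infty$,*

$$
\mathbb E\|\hat f_j-f_j\|_q^2\le C\lambda_\beta^2\Big(\frac{\log n}n\Big)^{2\Gamma_\beta}. \tag{19}
$$

*The bound for $q=2$ also holds for $\mathbb E\|\hat f_j-f_j\|_n^2$.*

*If the error law is only assumed to be in $\mathcal P_0(A)$, the same conclusions hold with $\beta=2$, after independent $\mathcal N(0,1)$ variables are added to the responses and $A$ is replaced by $A'$. For $q=2$ the bound is then $C(\log n/n)^{2t/(2t+1)}$.*

**Proof** *(a) Approximation.* We first check the standard estimate

$$
\big\|(E_J(f))_{|J|=1/m}\big\|_{\ell^\kappa}\le L_1m^{-s} \tag{20}
$$

for a component $f$ and any power of two $m$. A wavelet level $l$ with $2^l\ge m$ contributes at most $C2^{l/2}\|\boldsymbol\theta_l(f)\|_{\ell^\kappa}\lesssim2^{-ls}$ to the left side. For $2^l<m$, use Taylor's formula and the fact that each wavelet meets $\mathcal O(m2^{-l})$ intervals. The contribution is then $\lesssim2^{-ls}(2^l/m)^{r+1-1/\kappa}$. Summation gives (20), because $s>0$ and $t<r+1$.

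We write the rest of the proof for $\kappa<\infty$. For $\kappa=\infty$, read $a^\kappa$ as $0$ when $a<1$ and as $\infty$ otherwise.

By (20), at most $(L_1m^{-s}/d)^\kappa$ intervals of length $1/m$ have $E_J(f)>d$. As in Birman and Solomjak (1967), bisect intervals until $E_J(f)\le d$. For $d\le1$, the number of pieces is at most
$$
1+\sum_{l\ge0}\min\{2^l,(L_12^{-ls}/d)^\kappa\}\lesssim d^{-1/t}.
$$

Let $m_0$ be the smallest $m$ with $d_mm^t\ge C_2$, where $C_2\ge\max(1,8L_1)$ is a large constant. By (9), $m_0\ge N^{1/(2t+1)}$, so every $m\ge m_0$ is feasible. Write $\delta_a=N^{-\gamma_\beta(a)}$. By (8) and (9), $d_{m_0}\asymp\delta_t$.

Call $x$ *good for $m$* if the dyadic interval of length $1/m$ containing $x$ has $E_J(f_j)\le d_m$. For $m\ge m_0$, the remaining points have measure at most

$$
\{L_1/(d_mm^t)\}^\kappa\le1/8 . \tag{21}
$$

Let $m(x)$ be the smallest $m\ge m_0$ for which $x$ is good. Then $x$ is also good for all larger $m$. All points are good once $d_mm^s\ge L_1$. This first happens when $d_m\asymp\delta_s$, and then $m\lesssim N\delta_s^\beta=o(N)$. So $m(x)$ is well defined and $d_{m(x)}\lesssim\delta_s$.

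*(b) A pointwise bound.* Work on the event of Theorem 2. For $m\ge m_0$ there is a number $a_m$ such that $|\bar f_m-f_j-a_m|\lesssim d_m$ at all points good for $m$. Zero is a median of $\bar f_{2m}-\bar f_m$, so (21) gives $|a_{2m}-a_m|\lesssim d_{2m}$. By the geometric growth in (9), $|a_m-a_{m_0}|\lesssim d_m$. Thus
$$
|\bar f_m(x)-f_j(x)-a_{m_0}|\le C_3d_m\qquad\text{for all }m\ge m(x),
$$
where $C_3$ does not depend on $t$ or $\kappa$. If $B_1\ge2C_3$, then $\hat m(x)\le m(x)$. Consequently, for all $x$,

$$
|\bar f_{\hat m(x)}(x)-f_j(x)-a_{m_0}|\le(B_1+C_3)\,d_{m(x)}. \tag{22}
$$

*(c) Integration.* For $q=\infty$, use $d_{m(x)}\lesssim\delta_s$. If $\kappa=\infty$, then $m(x)=m_0$ everywhere. In the remaining cases, (9) and (21) give
$$
\int_0^1d_{m(x)}^{\,q}\,dx\lesssim\delta_t^q+\sum_{m:\ \delta_t\le d_m\le C\delta_s}F(d_m),\qquad F(d)=d^q\{dM_N(d)^t\}^{-\kappa}.
$$
By (7), $\log F$ is a convex function of $\log d$ with bounded slopes. By (8),
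$$
F(\delta_t)=\delta_t^q,\qquad F(\delta_s)=\delta_s^{q+1/s}.
$$
Each of the $\mathcal O(\log n)$ terms is therefore $\lesssim N^{-q\Gamma_\beta}$. The slopes are at most $q-\kappa(1+\beta t)$. If this number is negative, the terms decrease geometrically. In every case, the $L^q$ norm of $x\mapsto d_{m(x)}$ is $\lesssim\lambda_\beta N^{-\Gamma_\beta}$.

Subtracting the integral removes $a_{m_0}$ and at most doubles the $L^q$ norm. We always have $\|\hat f_j\|_\infty\lesssim\log n$, and $\Gamma_\beta<2$, so the event of probability $n^{-5}$ is negligible. This proves (19).

The right side of (22) is deterministic and the density of $X^j$ is bounded, so the bound for $\|\cdot\|_n$ follows as well. The assertion about $\mathcal P_0(A)$ follows from Lemma 1 and $\kappa(1+2t)>2$. □

For $\beta=2$, formula (4) reduces to the dense and sparse exponents of Donoho et al. (1995). The next theorem shows that it is sharp for every $\beta$. The comparison of random-sign mixtures, one cell at a time, follows the approach of Birgé and Massart (1995) and Robins et al. (2009).

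**Theorem 4** *Let $0<\beta\le2$, $1\le q\le\infty$ and $A\ge A_0(\beta)$, where $A_0(\beta)$ is a sufficiently large constant. Then*
$$
\inf_{\tilde f_j}\ \sup\ \mathbb E\|\tilde f_j-f_j\|_q\ge c\,n^{-\Gamma_\beta}(\log n)^{-3t-3},
$$
*where the infimum is over all estimators and the supremum is over the models satisfying Assumptions 1 and 2. If $t\le1$, the bound also holds for estimators that are given the error density.*

**Proof** We take a uniform design and set all components other than $f_j$ to zero. We may replace the sample size by a Poisson variable with mean $2n$, since this changes the bound by at most $Ce^{-cn}$. Assume first that $\beta<2$.

*(a) A family of error densities.* For each $l\ge0$ take $k_l=\lceil2^l/(l+1)^2\rceil$ intervals of length $5\cdot2^{-l}$, called the cells of level $l$. Their total length $\ell$ is finite, and we place all cells side by side in $[0,\ell]$.

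Let $b\ne0$ be a smooth function supported in $[0,1]$ with integral zero. In the middle fifth of each cell of level $l$, place a translate of $(l+1)2^{-l\beta/2}b(2^l\cdot)$. Its squared $L^2$ norm $e_l$ satisfies
$$
e_l\asymp(l+1)^22^{-l(1+\beta)},\qquad k_le_l\asymp2^{-l\beta}.
$$
Let $G$ be the sum of all these bumps, with arbitrary signs. For $|u|\le1$,
$$
\|G(\cdot+u)-G\|_2\lesssim\sum_{l\ge0}2^{-l\beta/2}\min(1,2^l|u|)\lesssim|u|^{\beta/2}.
$$
If $2^{-l}\le|u|\le2^{1-l}$, translation by $u$ moves each bump of level $l$ into the empty part of its own cell. Hence $\|G(\cdot+u)-G\|_2^2\ge k_le_l\gtrsim|u|^\beta$.

Take all signs positive and put $b_*(z)=G(\ell z)$. This function is bounded, is supported in $[0,1]$ and has integral zero. It satisfies $\|b_*(\cdot+u)-b_*\|_2^2\asymp|u|^\beta$ for $|u|\le1/\ell$. By continuity and positivity, the same holds for $|u|\le1$.

Now let $n^{-3}\le d\le1/2$, and choose $l_*$ with $d\le2^{-l_*}<2d$. Keep only the levels $l\le l_*$, and use $b_*$ in place of $b$ at level $l_*$. Multiply all bumps by a small constant so that they are bounded by $1/2$. Denote their sum, with signs $\boldsymbol\sigma$, by $G_{\boldsymbol\sigma}$.

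The two bounds on the modulus remain valid for $G_{\boldsymbol\sigma}$. Indeed, level $l_*$ contributes at most $C|u|^{\beta/2}$ to the upper bound. For $|u|\le2^{-l_*}$, its cells contribute at least $c\,2^{-l_*\beta}(2^{l_*}|u|)^\beta=c|u|^\beta$ to the squared norm.

Let $h_0$ be a compactly supported density with Lipschitz square root, equal to a constant $c_0>0$ on $[-1,\ell+1]$. Then
$$
h_{\boldsymbol\sigma}=h_0+c_0G_{\boldsymbol\sigma}\in\mathcal P(\beta,A_0)
$$
for all $\boldsymbol\sigma$ and $d$, with $A_0$ depending only on $\beta$. We give the signs independent uniform priors.

*(b) The distance between two mixtures.* Consider components $f$ and $f+u$, where $\|u\|_\infty\le d$ and $u$ is supported on a set of measure $\mathcal O(1/m)$. Let $H$ be the Hellinger distance between the two laws of the data, averaged over $\boldsymbol\sigma$. With $M_n$ defined by (6), we claim that

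$$
H^2\lesssim(\log n)^3M_n(d)/m. \tag{23}
$$

Use the coordinates $x=X^j$ and $z=Y-f(X^j)$. Given the signs, the data form a Poisson process with intensity $2nh_{\boldsymbol\sigma}(z)$ or $2nh_{\boldsymbol\sigma}(z-u(x))$. Translation by $u(x)$ keeps each bump inside its cell. Both mixtures are therefore products over the cells and their common complement. Squared Hellinger distances are subadditive over products.

The squared Hellinger distance between two Poisson processes is at most the squared $L^2$ distance between the square roots of their intensities. So the complement contributes $\mathcal O(nd^2/m)$.

Fix a cell $Q$ with bump $g$, and put $e=\|g\|_2^2$ and $a=\|g\|_\infty$. Then $a^2|Q|\lesssim e$. On $[0,1]\times Q$ define $g_1(x,z)=g(z)$ and $g_2(x,z)=g(z-u(x))$. Both have integral zero and squared norm $e$. We show that the cell contributes

$$
H_Q^2\lesssim n\|g_1-g_2\|_2^2\,\min(1,ne). \tag{24}
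$$

Without the last factor, the bound holds for each fixed sign, and so for the mixtures by convexity.

Suppose then that $ne\le1$. Take as reference the Poisson process on $[0,1]\times Q$ with constant intensity $\lambda=2nc_0$. Let $\mathbb E_0$ be its expectation and $T$ its number of points. The two likelihood ratios are
$$
\mathcal L_i=\tfrac12\prod(1+g_i)+\tfrac12\prod(1-g_i),\qquad i=1,2,
$$
where the products run over the points. The inequality between arithmetic and geometric means gives $\mathcal L_1\ge\zeta^{-T}$, with $\zeta=(1-a^2)^{-1/2}\le1+a^2$. Using $\mathbb E_0\prod v=\exp\{\lambda\int(v-1)\}$, we get
$$
H_Q^2\le\mathbb E_0\,\zeta^T(\mathcal L_1-\mathcal L_2)^2
=2\exp\{\lambda(\zeta-1)|Q|\}\,\big\{\cosh(\lambda\zeta e)-\cosh(\lambda\zeta\langle g_1,g_2\rangle)\big\}.
$$
The exponential factor and both arguments of $\cosh$ are bounded, because $ne\le1$. The right side is thus $\lesssim n^2e\,(e-\langle g_1,g_2\rangle)=n^2e\|g_1-g_2\|_2^2/2$. This proves (24).

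At level $l\le l_*$ we have $\|g_1-g_2\|_2^2\lesssim e_l(2^ld)^2/m$. For $l=l_*$ this holds because $2^{l_*}d\asymp1$. Summing (24) over the cells yields
$$
H^2\lesssim\frac{nd^2}m\sum_{l=0}^{l_*}2^{l(2-\beta)}\min\{1,n(l+1)^22^{-l(1+\beta)}\}.
$$
Taking $w=2^{-l}$ in (6) and using $l_*\lesssim\log n$ gives (23).

For $\beta=2$ we use the single density $h_0$. Then $H^2\lesssim nd^2/m$, and (23) again holds.

*(c) The components.* For $a\in\{t,s\}$, take a power of two
$$
m\asymp C_4(\log n)^3\,n^{\gamma_\beta(a)/a},
$$
and put $d=c_1m^{-a}$, with $C_4$ large and $c_1$ small. Then $n^{-3}\le d\le n^{-\gamma_\beta(a)}$. By (8), $M_n(d)\le n^{\gamma_\beta(a)/a}$, so (23) gives $H\le1/4$.

For $a=t$, choose a number of order $m$ of interior wavelets at level $\log_2m$ with disjoint supports. Scale each to have uniform norm $d$. The sum of any subset of them satisfies Assumption 1(i). The mixtures for two subsets differing in one element are at total variation distance at most $1/4$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then shows that any procedure misclassifies a fixed fraction of the wavelets on average. Each error costs at least $cd/m$ in $L^1$. The risk is therefore $\gtrsim d\asymp m^{-t}$.

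For $a=s$, compare zero with a single such wavelet, which also satisfies Assumption 1(i). The two-point bound gives a risk $\gtrsim dm^{-1/q}\asymp m^{-s-1/q}$. These two bounds prove the first assertion.

Finally, let $t\le1$ and fix all signs. Then (24) holds without its last factor, so $H^2\lesssim nd^\beta/m$. For $a\le1$ we have $nd^\beta\le n^{1-\beta\gamma_\beta(a)}=n^{\gamma_\beta(a)/a}$. Part (c) therefore applies with one known density. □

## 4 Algorithm for selecting the tuning parameter

We now remove the need to know $\beta$, or even whether Assumption 2 holds. The two-sided condition (2) allows $\beta$ to be estimated to within $\mathcal O(1/\log n)$. Self-similarity is used in a similar way by Giné and Nickl (2010). In this section $t,\kappa,q$ and the constants $k,L,\Lambda,r,A,\beta_0$ are known.

Split the sample into three parts of equal size, up to rounding. This affects only the constants in Sect. 3.

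*Step A.* Add independent $\mathcal N(0,1)$ variables to the responses in the first part, and run the procedure of Sect. 2 with $\beta=2$. Call the result $\hat f_j^{(0)}$. Retain the global fit $\tilde g$ at the resolution $m_0$ from the proof of Theorem 3.

*Step B.* Group the residuals $Y-\tilde g(\mathbf X)$ of the second part into disjoint pairs. Put $v=n^{-t/(6t+3)}$, and let $\hat T$ be the average of $K_v-K_{2v}$ over the differences within pairs. Let $\hat\beta$ be the point of $[\beta_0,2]$ nearest to $\log\hat T/\log v$, with $\hat\beta=2$ if $\hat T\le0$.

*Step C.* Run the procedure of Sect. 2 on the third part with index $\hat\beta$, obtaining $\hat f_j^{(1)}$. Put $\varrho=C_5\lambda_2N^{-\Gamma_2}$, with $C_5$ a large constant. Return $\check f_j=\hat f_j^{(1)}$ if $\|\hat f_j^{(1)}-\hat f_j^{(0)}\|_q\le2\varrho$, and $\check f_j=\hat f_j^{(0)}$ otherwise.

**Theorem 5** *Under Assumption 1, with sufficiently large tuning constants, the single estimator $\check f_j$ satisfies*
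$$
\mathbb E\|\check f_j-f_j\|_q^2\le
\begin{cases}
C\lambda_2^2\,(\log n/n)^{2\Gamma_2}&\text{on }\mathcal P_0(A),\\[1mm]
C(\log n)^{2/q}(\log n/n)^{2\Gamma_\beta}&\text{on }\mathcal P(\beta,A),\text{ for every }\beta\in[\beta_0,2].
\end{cases}
$$
*The bounds for $q=2$ hold for $\|\cdot\|_n$ if that seminorm is used in Step C.*

**Proof** In both cases, Lemma 1 and the proof of Theorem 3 give $\|\hat f^{(0)}_j-f_j\|_q\le\varrho$ with probability $1-\mathcal O(n^{-5})$. For $\|\cdot\|_n$, the same follows from (22) and Bernstein's inequality for the variables $d^{\,2}_{m(X_i^j)}\le1$. On this event,

$$
\|\check f_j-f_j\|_q\le\min\{3\varrho,\ \|\hat f_j^{(1)}-f_j\|_q\}. \tag{25}
$$

Indeed, if $\hat f_j^{(1)}$ is accepted, its error is at most $3\varrho$. If it is rejected, its error exceeds $\varrho$. All estimators are bounded by $C\log n$, so the first bound follows.

Now let the error law be in $\mathcal P(\beta,A)$, and put $\Delta=\sum_lf_l-\tilde g$. By (17) with index 2,
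$$
\mathbb E\{\Delta(\mathbf X)-\Delta(\mathbf X')\}^2\lesssim N^{-2t/(2t+1)}=o(v^2).
$$
The conditional mean of $\hat T$ differs from $\mathbb E(K_v-K_{2v})(\varepsilon-\varepsilon')$ by at most $\mathbb E\psi_v\{\Delta(\mathbf X)-\Delta(\mathbf X')\}$. By (11), this is $o(v^\beta)$. Hoeffding's inequality bounds the sampling error by $Cv^{-1}N^{-1/2}=o(v^2)$. Lemma 1 then gives $\hat T\asymp v^\beta$. Hence $|\hat\beta-\beta|\lesssim1/\log n$ with probability $1-\mathcal O(n^{-5})$.

On this event, (11) holds with $\hat\beta$ in place of $\beta$ for all $w\in[n^{-2},1]$, with different constants. The proofs of Theorems 1–3 use the error law only through this relation and $h\le A$. So (19) holds conditionally for $\hat f_j^{(1)}$, with index $\hat\beta$. Since $\Gamma_\beta$ is Lipschitz in $\beta$, we have $N^{-\Gamma_{\hat\beta}}\asymp N^{-\Gamma_\beta}$. The second bound now follows from (25). □

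## 5 Examples

*Jumps.* Suppose that $h$ has a finite, nonzero number of jumps, and is absolutely continuous between them with a square integrable derivative. As $u\to0$, the integral in (2) is asymptotic to $|u|$ times the sum of the squared jumps. Thus $\beta=1$. This covers uniform, exponential and Pareto errors, and their mixtures with Gaussian or Cauchy errors. In particular, it covers Gaussian errors with a fixed proportion of uniform outliers.

Here $\kappa(1+t)>2$ always holds. Under Assumption 1, Theorem 3 gives
$$
\mathbb E\|\hat f_j-f_j\|_n^2\lesssim
\begin{cases}(\log n/n)^{2t/(t+1)},&t\le1,\\ (\log n/n)^{3t/(2t+1)},&t>1.\end{cases}
$$

*Other singularities.* The density proportional to $|y|^\alpha e^{-y^2}$, with $0<\alpha<1/2$, has index $1+2\alpha$. The proof of Theorem 4 provides bounded densities of every index in $(0,2)$.

**Table 1** Exponent of $\log n/n$ in the bound on the mean squared error, for $\kappa\ge2$

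| | Amato et al. (2022) | $\beta=2$ | $\beta=1$ | $\beta=1/2$ |
|---|---|---|---|---|
| $t=1$ | $2/3$ | $2/3$ | $1$ | $4/3$ |
| $t=2$ | $4/5$ | $4/5$ | $6/5$ | $8/5$ |

## 6 Conclusions

Under Assumption 1, the rate in Theorem 4 of Amato et al. (2022) can be reached without symmetry, moment or minimal signal conditions. It can be improved by a power of $n$ whenever the error density has index $\beta<2$. The best exponent over that class is (4).

These results have limitations. They concern a new estimator, whose first step is an exhaustive search, and they do not address support recovery. The condition $t>1/\kappa$ and the bounds on joint design densities are stronger than the smoothness and marginal design conditions stated by Amato et al., although no restricted strong convexity is assumed. The tuning constants depend on the bounds in the assumptions, and the upper and lower bounds differ by logarithmic factors.

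Finally, optimality refers to the whole class $\mathcal P(\beta,A)$. Additional structure, such as a jump known to lie at an endpoint of the support, can allow a faster rate. Adapting to such structure with a computationally efficient procedure is left open.
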